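# Exact Risk of Full Bayes Global-Local Shrinkage and an Asymptotically Uniformly Best One-Group Prior for Sparse Normal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality results for one-group global-local priors mostly concern the worst case or a particular two-groups scenario. We find the first-order risk of the full Bayes posterior mean at **every** sparse mean vector. We compare it with an oracle who knows that vector and may choose any exchangeable normal scale mixture prior, one-group or two-groups.

The oracle risk is asymptotically $M+D$, where $M$ is the energy of the signals that are missed and $D$ is the number of detectable signals. For local variances with tail index $a\in(0,1)$ and a fixed prior on the global parameter, the full Bayes risk is asymptotically $M+(1+2a)D+b_0$, with $b_0$ an explicit constant. Thus the default horseshoe loses a factor of at most two, and this factor is attained. An explicit tilted prior on the global parameter removes the loss. The resulting one-group prior is asymptotically as good as every competitor at every sparse vector, and its whole posterior contracts at the oracle rate. Up to a constant factor and an additive constant, these comparisons hold in every dimension and for every mean vector. Asymptotic Bayes optimality follows for estimation and for simultaneous testing.

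## 1 Introduction

Many high-dimensional problems amount to recovering a few sizeable effects from a large number of noisy measurements. The standard idealization is the normal means model

$$X_i=\theta_i+Z_i,\qquad i=1,\dots,n, \tag{1}$$

with independent standard normal $Z_i$. Sparsity can be expressed through a two-groups prior,

$$\theta_i\overset{iid}{\sim}(1-p)\delta_0+pF. \tag{2}$$

It can also be expressed through a one-group global-local prior,

$$\theta_i\mid\lambda_i,\tau\overset{ind}{\sim}\mathcal N(0,\lambda_i^2\tau^2),\qquad \lambda_i^2\overset{iid}{\sim}\pi_1,\qquad \tau\sim\pi_2. \tag{3}$$

Following Ghosh et al. (2016), we take

$$\pi_1(v)=Kv^{-a-1}L(v), \tag{4}$$

with $L$ slowly varying. The horseshoe of Carvalho et al. (2010) has $a=1/2$.

The case for (3) rests on the belief that little is lost by using it in place of (2). Two kinds of theorem support this belief. The first bounds the maximal risk or contraction rate over nearly black vectors (van der Pas et al., 2014, 2017; Ghosh and Chakrabarti, 2017; Song, 2020). The second compares a one-group test with the Bayes Oracle in the framework of Bogdan et al. (2011) (Datta and Ghosh, 2013; Ghosh et al., 2016).

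Paul and Chakrabarti (2022) study both questions when $\tau$ has a non-degenerate prior. With $q$ non-zero means, they obtain the contraction rate $q\log n$ for three parameter beta normal priors with $a=1/2$. They leave the horseshoe+ and generalized double Pareto priors open. For testing they confine $\tau$ to a short interval starting at $1/n$. This gives the Oracle risk exactly when $p\propto1/n$ and $a=1/2$, and up to a constant at other polynomial sparsity levels.

Both criteria are governed by signals whose size is comparable to the detection threshold. Neither answers a more direct question: *for the mean vector that generated the data, how much better could any other prior have done?* We answer it as follows.

- Theorem 1 evaluates the smallest risk attainable at a given sparse vector by any exchangeable normal scale mixture prior, including priors designed with knowledge of that vector.
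- Theorem 2 evaluates the risk of (3) for a fixed $\pi_2$, such as the untruncated half-Cauchy. The sharp factor lost is $1+2a$.
- Theorem 3 gives a prior on $\tau$, depending only on $n$ and $\pi_1$, for which the factor is one at all sparse vectors simultaneously.
- Theorem 4 gives oracle inequalities for all $n$ and all vectors, sparse or not.

The closest earlier work is Wakayama (2026), who treats orthogonal regression with unknown variance, exact polynomial sparsity and bounded coefficients. When all signals exceed the detection threshold, that paper splits the risk of the hierarchical horseshoe into the number of signals, a loss from missed signals, and a null risk whose order is determined. It shows that the half-Cauchy prior fails to match least squares on the true support, that an exponential penalty on $\tau$ repairs this for strong signals, and that both versions are sharply minimax. We take the variance as known. We find the exact constant, allow arbitrary mixtures of weak and strong signals, and prove a matching lower bound for all competing priors at each vector. We also evaluate the posterior spread. Han (2026) compares priors in a different way, through higher-order terms of the maximal risk with $\tau$ tuned.

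Pointwise ratio optimality has a longer history in compound decision theory. Jiang and Zhang (2013) match the best soft threshold, whose risk for $q$ strong signals is of order $q\log(n/q)$. Our benchmark there is $q$. Jiang and Zhang (2009) match the best coordinatewise rule by nonparametric maximum likelihood, under a moment bound and when the oracle risk exceeds a power of $\log n$. Their result also covers dense vectors and non-monotone rules. Ours needs neither of their conditions and allows competitors that pool information across coordinates.

Section 2 contains the results on risk and contraction. Section 3 treats Bayes optimality, and Section 4 concludes. Most proofs are in the Appendix.

### 1.1 Notations

We write $\mu$ for the true mean vector and keep $\theta$ for the random parameter. Unconditional $E$ and $P$ refer to $X\sim\mathcal N_n(\mu,I_n)$, and $Z=X-\mu$. We write $E[Y;A]=E[Y1_A]$ and $R(\mu,\delta)=E\|\delta(X)-\mu\|^2$.

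The shrinkage coefficient is $\kappa_i=1/(1+\lambda_i^2\tau^2)$, with posterior mean $\bar\kappa_i$. The posterior mean of $\theta_i$ is then $(1-\bar\kappa_i)X_i$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\pi_1$ and the fixed density $\pi_2$.

## 2 Risk and contraction rate at a given mean vector

We assume the following throughout.

**Assumption 1.** The density $\pi_1$ has the form (4) with $0<a<1$, and:

**(A1)** $L$ is positive, continuous and slowly varying.

**(A2)** For some $\alpha>0$, the function $v^{1-\alpha}\pi_1(v)$ is non-decreasing near zero.

The function $L$ need not be bounded. The assumption covers the horseshoe, the horseshoe+, three parameter beta normal priors with $a<1$, generalized double Pareto priors with shape below two, and Student priors with fewer than two degrees of freedom.

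Define the effective sparsity of $\mu$ and, when $k<n$, its detection threshold by

$$k=1+\sum_{i=1}^n\min(\mu_i^2,1),\qquad t=\sqrt{2\log(n/k)}. \tag{5}$$

Put

$$M=\sum_{i=1}^n\mu_i^2\,\Phi(t-|\mu_i|),\qquad D=\#\{i:|\mu_i|>t\},\qquad B=M+D+1. \tag{6}$$

Limits in this section are taken as $k/n\to0$ and are otherwise uniform in $n$ and $\mu$. The vector need not have any zero coordinates, and its large coordinates may be of any size.

### 2.1 The best risk attainable by any prior

Let $\mathcal E_n$ be the class of estimators that are equivariant under permutations and sign changes of the coordinates. Let $\mathcal S_n\subset\mathcal E_n$ consist of those of the form $\delta_i(x)=w_i(x)x_i$, where $w_i\in[0,1]$ is a non-decreasing function of $|x_i|$ when the other coordinates are fixed. Our benchmark is

$$R^*(\mu)=\inf_{\delta\in\mathcal S_n}R(\mu,\delta). \tag{7}$$

Consider any prior with $\theta_i\mid\sigma\overset{ind}{\sim}\mathcal N(0,\sigma_i^2)$, where $\sigma$ is exchangeable on $[0,\infty)^n$. Its posterior mean lies in $\mathcal S_n$. Indeed, the posterior law of $\kappa_i=1/(1+\sigma_i^2)$ depends on $x_i$ only through the factor $e^{-\kappa_ix_i^2/2}$, so its mean decreases in $|x_i|$.

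Thus $\mathcal S_n$ covers every prior of the form (3), the Dirichlet–Laplace prior, and spike and slab priors with normal, Laplace or Cauchy slabs and any prior on $p$. It also contains hard and soft thresholding, at a fixed level or at the Benjamini–Hochberg level. The oracle in (7) chooses among all these knowing $\mu$.

**Theorem 1.** *As $k/n\to0$,*

$$\inf_{\delta\in\mathcal E_n}R(\mu,\delta)\ge M-o(B),\qquad R^*(\mu)=M+D+o(B).$$

**Remark 1.** The lower bounds come from exchanging a signal coordinate with a nearly null one. A symmetric rule that responds to a signal observed below $t$ must also respond to the many noise coordinates of the same size. Comparisons with symmetric rules go back to Hannan and Robbins (1955); see also Greenshtein and Ritov (2009). The upper bound on $R^*$ follows from Theorem 3.

### 2.2 A full Bayes approach with a fixed prior on $\tau$

**Assumption 2.** The density $\pi_2$ does not depend on $n$ and is positive and continuously differentiable on $(0,\infty)$. The function $b(\tau)=1+\tau\pi_2'(\tau)/\pi_2(\tau)$ is bounded and tends to some $b_0>0$ as $\tau\to0$.

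For the half-Cauchy density, $b(\tau)=(1-\tau^2)/(1+\tau^2)$ and $b_0=1$. Let $\widehat\theta$ denote the posterior mean under Assumptions 1 and 2.

**Theorem 2.** *As $k/n\to0$,*

$$R(\mu,\widehat\theta)=M+(1+2a)D+b_0+o(B).$$

*In particular, if also $k\to\infty$, then $\limsup R(\mu,\widehat\theta)/R^*(\mu)\le1+2a$. The ratio tends to $1+2a$ when in addition $M=o(D)$.*

For example, suppose there are $q=o(n)$ non-zero means, each of size at least $2\sqrt{\log(n/q)}$. The default horseshoe then has risk $(2q+1)(1+o(1))$, while the oracle has risk $q(1+o(1))$. Since $L$ does not appear in the formula, the horseshoe and horseshoe+ have the same first-order risk at every sparse vector.

The proof rests on an exact identity.

**Lemma 1.** *For every $n$ and every $\mu\in\mathbb R^n$,*

$$R(\mu,\widehat\theta)=\sum_{i=1}^n\mu_i(\mu_i-E\widehat\theta_i)+E\big[E(b(\tau)\mid X)\big]. \tag{8}$$

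*Proof.* The function $\tau\pi_2(\tau)$ has the integrable derivative $b\pi_2$, so it has limits at $0$ and $\infty$. Both are zero because $\pi_2$ is integrable. Differentiate $\tau\pi_2(\tau)\prod_i\sqrt{\kappa_i}\,e^{-\kappa_iX_i^2/2}$ in $\tau$, and integrate over $\tau$ and the $\lambda_i$. Since $\tau\,\partial\kappa_i/\partial\tau=-2\kappa_i(1-\kappa_i)$, we get

$$E\Big(b(\tau)+\sum_i(1-\kappa_i)(\kappa_iX_i^2-1)\,\Big|\,X\Big)=0.$$

Given $X$ and $\kappa_i$, the law of $\theta_i$ is $\mathcal N((1-\kappa_i)X_i,1-\kappa_i)$. The $i$th summand is therefore the conditional mean of $\theta_i(X_i-\theta_i)$. Hence

$$\sum_i\operatorname{Var}(\theta_i\mid X)=\langle\widehat\theta,X-\widehat\theta\rangle+E(b(\tau)\mid X).$$

Also $\partial\widehat\theta_i/\partial X_i=\operatorname{Var}(\theta_i\mid X)\le1+X_i^2$. By Gaussian integration by parts (Stein, 1981), the left side above has expectation $E\langle\widehat\theta,X-\mu\rangle$. Thus $E\langle\widehat\theta,\widehat\theta-\mu\rangle=E[E(b(\tau)\mid X)]$, which is equivalent to (8). ∎

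**Remark 2.** Given $\tau$, the posterior mean of the summand above is the score $m_\tau(X_i)$ analysed by van der Pas et al. (2017) and Paul and Chakrabarti (2022). Those papers expand it under the null and control it uniformly in $\tau$. In (8) the null coordinates drop out, so only the bias at the signals has to be found. A detected signal has bias about $-(1+2a)/\mu_i$, which explains the constant.

### 2.3 A full Bayes approach with a tilted prior on $\tau$

Let $\omega(\tau)$ be the prior mean of $1-\kappa_i$ given $\tau$. For the horseshoe, $\omega(\tau)=\tau/(1+\tau)$. Define

$$\rho(\tau)=\omega(\tau)\log\frac{e}{\omega(\tau)},\qquad \pi_{2n}(\tau)\propto e^{-n\rho(\tau)},\quad 0<\tau\le1. \tag{9}$$

Write $\widetilde\Pi(\cdot\mid X)$ and $\widetilde\theta$ for the posterior and its mean when $\tau$ has this prior.

The quantity $n\omega(\tau)$ is the effective model size of Piironen and Vehtari (2017). So (9) is a one-group version of the complexity priors of Castillo and van der Vaart (2012). Other exponential penalties on $\tau$ appear in Song (2020), Zhai and Ročková (2026) and Wakayama (2026). Like the testing prior of Paul and Chakrabarti (2022), (9) puts most of its mass on extreme sparsity. It differs in leaving enough mass elsewhere for the data to move $\tau$.

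**Theorem 3.** *As $k/n\to0$,*

$$R(\mu,\widetilde\theta)=M+D+o(B),\qquad E\sum_{i=1}^n\operatorname{Var}_{\widetilde\Pi}(\theta_i\mid X)=D+o(B).$$

*Consequently,*

$$R(\mu,\widetilde\theta)\le(1+o(1))R^*(\mu)+o(1),\qquad E\int\|\theta-\mu\|^2\,d\widetilde\Pi(\theta\mid X)\le(2+o(1))R^*(\mu)+o(1).$$

So the class $\mathcal S_n$ has an asymptotically uniformly best member on sparse vectors, and that member comes from a one-group prior. The factor two in the last bound is natural, since a draw from a correctly specified posterior has exactly twice the Bayes risk.

The next result needs neither sparsity nor a limit.

**Theorem 4.** *There is a constant $C$ such that, for every $n\ge1$ and every $\mu\in\mathbb R^n$,*

$$R(\mu,\widehat\theta)\le C\{R^*(\mu)+1\},\qquad E\int\|\theta-\mu\|^2\,d\widetilde\Pi(\theta\mid X)\le C\{R^*(\mu)+1\}.$$

*Hence, for any $A_n\to\infty$,*

$$\sup_{\mu\in\mathbb R^n}E\,\widetilde\Pi\big(\|\theta-\mu\|^2>A_n\{R^*(\mu)+1\}\mid X\big)\to0.$$

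**Remark 3.** Worst-case results follow by maximizing. If $\mu$ has at most $q$ non-zero coordinates, with $1\le q=o(n)$, then $D\le q$ and

$$M\le(1+o(1))(k-1)t^2\le(1+o(1))\,2q\log(n/q).$$

Both posterior means, and a draw from $\widetilde\Pi$, therefore attain the minimax risk $2q\log(n/q)(1+o(1))$ of Donoho et al. (1992). This includes the horseshoe+ and the generalized double Pareto priors with shape below two. For the strong signals in the example after Theorem 2, the squared contraction rate of $\widetilde\Pi$ improves to $q$.

## 3 Asymptotic Bayes optimality in estimation and hypothesis testing

Now let the $\mu_i$ be drawn independently from a distribution $G_n$. Write $r(\delta)$ for the Bayes risk under squared error, and $r^{\rm BO}$ for its minimum over all estimators.

**Theorem 5.**

*(i) Let $G_n$ be any scale mixtures of centred normals, possibly with an atom at zero, such that $\int\min(u^2,1)\,dG_n(u)\to0$. Then*

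$$r(\widetilde\theta)\le(1+o(1))\,r^{\rm BO}+o(1).$$

*(ii) Let $G_n=(1-p)\delta_0+p\,\mathcal N(0,\psi^2)$, with $\psi\ge1$ and $p\propto n^{-\epsilon}$ for some $0<\epsilon<1$. If*

$$\frac{3\sqrt\pi}{4}\,\frac{\psi}{\{\log(1/p)\}^{3/2}}\to\gamma\in[0,\infty],$$

*then*

$$\frac{r(\widehat\theta)}{r^{\rm BO}}\to1+2a\,\frac{\gamma}{1+\gamma},$$

*where the fraction is read as $1$ when $\gamma=\infty$.*

For such $p$, the framework of Bogdan et al. (2011) has $\psi^2\asymp\log n$ and hence $\gamma=0$. The loss caused by a fixed prior on $\tau$ is invisible in that framework.

We turn to testing $H_{0i}:\mu_i=0$ for $i=1,\dots,n$. The rule of Carvalho et al. (2010) is

$$\text{reject }H_{0i}\text{ if }1-\bar\kappa_i>1/2. \tag{10}$$

Its risk is the expected number of misclassifications.

**Theorem 6.** *Let $\tau$ have the prior (9). Suppose that $\mu$ has exactly $q$ non-zero coordinates, with $1\le q=o(n)$. Then the risk of (10) is*

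$$\sum_{i:\mu_i\ne0}\Phi\Big(\sqrt{2\log(n/q)}-|\mu_i|\Big)+o(q).$$

*The same expression gives the smallest risk at $\mu$ of any permutation equivariant rule.*

*Under (2), with $p\to0$ and any slabs $F=F_n$ having no atom at zero, the Bayes risk of (10) exceeds that of the Bayes Oracle by $o(np+1)$.*

**Remark 4.** In the framework of Bogdan et al. (2011), the Oracle risk is of exact order $np$. Rule (10) is therefore asymptotically Bayes optimal for $p\propto n^{-\epsilon}$, for all $0<\epsilon\le1$ and all $0<a<1$. The displayed sum was identified as a minimax risk by Abraham et al. (2024). For related one-group tests see Paul et al. (2025) and Banerjee et al. (2026). The point of Theorem 6 is that the posterior of Theorem 3 is also optimal for testing, vector by vector.

## 4 Concluding remarks

For sparse normal means, a single one-group prior can replace the whole family of exchangeable normal scale mixtures without first-order loss at any mean vector. The prior on the global parameter decides whether this happens. A fixed prior on $\tau$ adds $2a$ units of risk for each detected signal, and the prior (9) removes that cost.

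The sharp statements are first-order limits with logarithmically small errors, so they do not rank the procedures at moderate $n$. We have not tried to find a good constant in Theorem 4. We have also not treated $a\ge1$, unknown variance, or the maximum marginal likelihood estimator of $\tau$. Whether an analogue of Theorem 3 holds in regression with correlated designs is a natural next question.

## A Appendix

Unless stated otherwise, $k/n\to0$, so that $t\to\infty$. By sign equivariance we may take all $\mu_i\ge0$. Put

$$h=\sqrt{\log t},\qquad t_\pm=\sqrt{t^2\pm32\log t},\qquad m_i=\mu_i^2\Phi(t-\mu_i),$$

$$J=\{i:\mu_i\le t^{-2}\},\qquad S=\{i:\mu_i>t-h\},\qquad H_i=\{|X_i|\ge t_+\}.$$

From (5) and (6),

$$k=ne^{-t^2/2},\qquad |S|\le k\le2B\lesssim kt^2,\qquad |J^c|\le kt^4=o(n). \tag{11}$$

### A.1 Results related to the oracle risk

**Lemma 2.**

*(i) We have $\sum_{i\notin S}\mu_i^2=\sum_{i\notin S}m_i+o(B)$ and $\sum_{i\notin S\cup J}E[\mu_i^2+X_i^2;|X_i|>t_-]=o(B)$.*

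*(ii) For either sign, $\sum_{i\in S}\big|\mu_i^2P(|X_i|\le t_\pm)-m_i\big|=o(B)$.*

*(iii) We have $\#\{i\in S:\mu_i\le t+h\}=o(B)$. Consequently, $|S|=D+o(B)$ and $\sum_{i\in S}E[1+Z_i^2;H_i^c]=o(B)$.*

*Proof.* Note that $t_\pm-t=O(t^{-1}\log t)$.

(i) For $i\notin S$ we have $\Phi(t-\mu_i)\ge\Phi(h)\to1$. The expectation in the second sum is $O(e^{-t^2/10})$ if $\mu_i\le t/2$. Otherwise it is $O(\mu_i^2\Phi(1-h)^{1/2})$, by Cauchy–Schwarz. Since $\mu_i>t^{-2}$, both bounds are $o(\mu_i^2)$.

(ii) On $S$ we have $\mu_i^2\Phi(-t_\pm-\mu_i)=o(1)$. If $t-h<\mu_i\le t+4h$, then $\Phi(t_\pm-\mu_i)/\Phi(t-\mu_i)\to1$, because $(\log\Phi)'(z)\le1+|z|$. If $\mu_i>t+4h$, both terms of the difference are at most $\sup_{z\ge3h}(t+z+1)^2e^{-z^2/2}=o(1)$. Each summand is therefore $o(m_i+1)$, uniformly.

(iii) Each index counted has $m_i\ge(t-h)^2\Phi(-h)\to\infty$. For the other indices in $S$, we have $H_i^c\subset\{|Z_i|>h-1\}$. ∎

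**Lemma 3.** *Let $\delta\in\mathcal E_n$ satisfy $R(\mu,\delta)=O(kt^2)$. There is an event $\Gamma$, determined by $(X_j)_{j\in J}$, such that $P(\Gamma^c)\lesssim t^{-15}$ and*

$$\sum_{j\in J}\mu_j|E\delta_j|+\sum_{i\notin J}E[\delta_i^2;|X_i|\le t_-,\Gamma]=o(k). \tag{12}$$

*If also $|\delta_i|\le|X_i|$ for all $i$, then*

$$\sum_{i\notin S}\mu_i|E\delta_i|+\sum_{i\in S}E[\delta_i^2;H_i^c]=o(B). \tag{13}$$

*Proof.* First, $\sum_{j\in J}E\delta_j^2\le2R(\mu,\delta)+2k=O(kt^2)$. Since $\delta_j$ is odd in $x_j$, we have $E\delta_j=E[\delta_j\tanh(\mu_jX_j)]$. For $j\in J$ this gives

$$\mu_j|E\delta_j|\le\mu_j^2(2E\delta_j^2)^{1/2}\le\mu_j^2/t+t^{-3}E\delta_j^2.$$

The first sum in (12) is therefore $O(k/t)$.

Exchanging $x_i$ and $x_j$ in the integral defining $E\delta_j^2$, and using permutation equivariance, gives

$$E\delta_j^2=E\big[\delta_i^2\,e^{(\mu_i-\mu_j)(X_j-X_i)}\big]. \tag{14}$$

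If $i\notin J$ and $j\in J$, the exponential is at least one on $\{X_j\ge X_i\}$.

Let $\Gamma$ be the event that $X_j\ge t_-$ for at least $kt^{14}$ indices $j\in J$. The expected number of such indices is at least $|J|\Phi(-t_-)\gtrsim kt^{15}$. Chebyshev's inequality gives $P(\Gamma^c)\lesssim t^{-15}$. Summing (14) over $j\in J$ yields

$$kt^{14}\,E[\delta_i^2;|X_i|\le t_-,\Gamma]=O(kt^2)\qquad(i\notin J).$$

As $|J^c|\le kt^4$, this proves (12).

If $|\delta_i|\le|X_i|$, removing $\Gamma$ from (12) costs at most $|J^c|t^2P(\Gamma^c)=o(k)$. Lemma 2(i) then gives $\sum_{i\notin S\cup J}E\delta_i^2=o(B)$, and Cauchy–Schwarz bounds the first sum in (13). For the second sum, Lemma 2(ii) gives $t_+^2\sum_{i\in S}P(t_-<|X_i|<t_+)=o(B)$. ∎

**Proof of the lower bounds in Theorem 1.** We may assume $R(\mu,\delta)\le B$, so that Lemma 3 applies. By (12),

$$\sum_{j\in J}E(\delta_j-\mu_j)^2\ge\sum_{j\in J}m_j-o(B).$$

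For $i\notin J$, the event $\Gamma$ is independent of $X_i$. Minkowski's inequality, (12) and Lemma 2(i)–(ii) give

$$\sum_{i\notin J}E[(\delta_i-\mu_i)^2;|X_i|\le t_-]\ge P(\Gamma)\sum_{i\notin J}\mu_i^2P(|X_i|\le t_-)-o(B)=\sum_{i\notin J}m_i-o(B). \tag{15}$$

This proves the bound for $\mathcal E_n$.

For $\mathcal S_n$ we use a crossing argument. Suppose that $w$ is non-decreasing and $w^*$ is non-increasing on an interval. Then $\min(w,w^*)(x)\le\max(w,w^*)(y)$ for all $x,y$. Hence the constant $w_0=\sup\min(w,w^*)$ lies between $w$ and $w^*$ at every point, and

$$|w-w^*|\ge|w_0-w^*|. \tag{16}$$

Let $\mu_i>t+h$ and condition on the other observations. Apply (16) on $[\mu_i-h,\mu_i+h]$ with $w=w_i$ and $w^*(x)=\mu_i/x$. The conditional expectation of $(\delta_i-\mu_i)^21\{|Z_i|\le h\}$ is at least

$$w_0^2E[Z_i^2;|Z_i|\le h]+(1-w_0)^2\mu_i^2P(|Z_i|\le h)\ge(1-o(1))\frac{\mu_i^2}{1+\mu_i^2}=1-o(1).$$

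The event $\{|Z_i|\le h\}$ is disjoint from the event used in (15). By Lemma 2(iii) there are $D-o(B)$ such indices. Thus $R^*(\mu)\ge M+D-o(B)$. ∎

The crossing argument also gives a bound valid for all $n$ and $\mu$. Condition on $|X_i|=x$ and on the other observations. The expected loss is $x^2(w_i-w^*(x))^2$ plus a term free of $w_i$, where $w^*(x)=\mu_i\tanh(\mu_ix)/x$ is non-increasing. By (16), the risk in coordinate $i$ is at least that of the best constant weight, namely $\mu_i^2/(1+\mu_i^2)$. Therefore

$$R^*(\mu)\ge(k-1)/2. \tag{17}$$

### A.2 Lemmas related to the shrinkage coefficients

Write the law of $\lambda_i$ as $g(\lambda)\,d\lambda/\lambda$. Then $g(\lambda)=2\lambda^2\pi_1(\lambda^2)$ is regularly varying with index $-2a$. We use two standard results (Bingham et al., 1987, Theorems 1.5.6 and 1.5.11).

- Potter's bounds: for each $\varepsilon>0$, all large $\lambda$ and all $y\ge1$, the ratio $g(y\lambda)/g(\lambda)$ lies between $\frac12y^{-2a-\varepsilon}$ and $2y^{-2a+\varepsilon}$.
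- Karamata's theorem: as $z\to\infty$, $\int_0^z\lambda g(\lambda)\,d\lambda\sim z^2g(z)/(2-2a)$ and $\int_z^\infty g(\lambda)\,d\lambda/\lambda\sim g(z)/(2a)$.

By (A2), $\lambda^{-2\alpha}g(\lambda)$ is non-decreasing near zero. Together with continuity and positivity, these facts give, for $y\ge1$,

$$\begin{gathered}g(y\lambda)\lesssim y^{-a}g(\lambda)\quad(\lambda\ge1),\qquad g(y\lambda)\gtrsim y^{-2}g(\lambda)\quad(\lambda>0),\\ \int_0^zg(\lambda)\frac{d\lambda}{\lambda}\lesssim g(z)\quad(z\le1),\qquad \omega(\tau)\asymp g(1/\tau)\quad(\tau\le1).\end{gathered} \tag{18}$$

The functions $\omega$ and $\rho$ are continuous and increasing, and they vanish at zero. For $y\ge1$,

$$\omega(y\tau)\le y^2\omega(\tau),\qquad \rho(y\tau)\le y^2\rho(\tau),\qquad \rho(y\tau)\gtrsim y^{a/2}\rho(\tau)\ \text{ if }y\tau\le1. \tag{19}$$

The first two bounds follow from the definitions. The third follows from (18) and the inequality $\rho(y\tau)/\rho(\tau)\ge\frac12\{\omega(y\tau)/\omega(\tau)\}^{1/2}$.

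Let $\sigma=\tau\lambda$, $\kappa=1/(1+\sigma^2)$ and $\varphi_\sigma(x)=\sqrt\kappa\,e^{-\kappa x^2/2}$. Write $E_\tau$ for prior expectation given $\tau$. The marginal density of one observation is $f_\tau/\sqrt{2\pi}$, where

$$f_\tau=f_\tau^0+f_\tau^1,\qquad f^0_\tau(x)=E_\tau[\varphi_\sigma(x);\sigma\le1],\qquad f^1_\tau(x)=E_\tau[\varphi_\sigma(x);\sigma>1].$$

For $\tau\le1$,

$$e^{x^2/2}f_\tau(x)\ge E_\tau\sqrt\kappa\ge1-\omega(\tau)\ge e^{-C\omega(\tau)}. \tag{20}$$

**Lemma 4.**

*(a) For $\tau\le1$, we have $f_\tau^1(x)\gtrsim\omega(\tau)(1+|x|)^{-3}$. If also $|x|\ge2$, then $f_\tau^0(x)\le2e^{-x^2/2}+2x^2\omega(\tau)e^{-x^2/4}$.*

*(b) As $|x|\to\infty$, $E(x^2\kappa\mid x,\tau,\sigma>1)\to1+2a$, uniformly in $\tau\le1$.*

*(c) For $\tau\ge1$, we have $E(x^2\kappa\mid x,\tau)\le C$. For all $\tau$, we have $E(1-\kappa\mid x,\tau)\gtrsim\omega(\min(\tau,1))$.*

*(d) There are constants $Q\ge1$ and $x_0$ with the following property. If $Q\tau\le\tau'\le1$, then $f_\tau\le e^{C\omega(\tau')}f_{\tau'}$ everywhere, and $f_\tau(x)\le f_{\tau'}(x)-\frac12f^1_{\tau'}(x)$ for $|x|\ge x_0$.*

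*(e) For $\tau\le1$, we have $E(1-\kappa\mid x,\tau)\lesssim\omega(\tau)e^{x^2/2}(1+|x|)^{-1-a}$.*

*Proof.* (a) Put $z=1+|x|$. On $z\le\sigma\le2z$ we have $\varphi_\sigma(x)\gtrsim1/z$, and this interval has prior probability at least $cz^{-2}\omega(\tau)$ by (18).

For the second bound, $\varphi_\sigma(x)\le e^{1/2}e^{-x^2/2}$ when $\sigma\le1/|x|$, and $\varphi_\sigma(x)\le e^{-x^2/4}$ when $\sigma\le1$. By Markov's inequality, the prior probability of $\sigma>1/|x|$ is at most $(1+x^2)\omega(\tau)$.

(b) Substitute $\sigma=|x|y$, and put $v=x^2\kappa=(y^2+x^{-2})^{-1}$. The conditional mean equals $I_{3/2}/I_{1/2}$, where

$$I_s=\int_{1/|x|}^\infty v^se^{-v/2}\,\frac{g(|x|y/\tau)}{g(|x|/\tau)}\,\frac{dy}{y}.$$

On this range, $y^{-2}/2\le v\le y^{-2}$. The ratio of the values of $g$ tends to $y^{-2a}$ and is at most $C\max(y^{-a},y^{-2})$. Dominated convergence applies along any sequence with $|x|\to\infty$ and $\tau\le1$. It gives $I_s\to\frac12\int_0^\infty v^{s+a-1}e^{-v/2}\,dv$. The limiting ratio is $1+2a$.

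(c) For the first bound we may assume $|x|>1$. The range $|x|\le\sigma\le2|x|$ gives $f_\tau(x)\gtrsim g(|x|/\tau)/|x|$. Split $E_\tau[x^2\kappa\,\varphi_\sigma(x)]$ into three parts.

- On $\sigma\ge|x|$ we have $x^2\kappa\le1$, so this part is at most $f_\tau(x)$.
- The part with $1<\sigma<|x|$ is at most $C|x|^{-1}g(|x|/\tau)\int_0^1y^{-6}e^{-1/(4y^2)}\,dy$, by the substitution in (b).
- The part with $\sigma\le1$ is at most $Cx^2e^{-x^2/4}g(1/\tau)\lesssim x^4e^{-x^2/4}g(|x|/\tau)$, by (18).

Each part is at most $Cf_\tau(x)$.

For the second bound, $E(1-\kappa\mid x,\tau)\ge E(1-\kappa\mid0,\tau)\ge f_\tau^1(0)/\{2f_\tau(0)\}$. If $\tau\le1$, use (a) and $f_\tau(0)\le1$. If $\tau>1$, then (18) gives $f_\tau^0(0)\lesssim g(1/\tau)\lesssim f_\tau^1(0)$.

(d) For $|x|\ge2$, the function $\varphi_{\min(\sigma,1)}(x)$ is non-decreasing in $\sigma$. Therefore

$$f_\tau^0(x)\le E_{\tau'}\varphi_{\min(\sigma,1)}(x)\le f^0_{\tau'}(x)+2\omega(\tau')e^{-x^2/4}.$$

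By (a), the last term is at most $\frac14f^1_{\tau'}(x)$ once $|x|\ge x_0$. By (18), $f^1_\tau\le CQ^{-a}f^1_{\tau'}\le\frac14f^1_{\tau'}$ for large $Q$. This proves both assertions for $|x|\ge x_0$.

For $|x|<x_0$ we have $e^{x^2/2}\varphi_\sigma(x)\le1+C(1-\kappa)$. Hence $e^{x^2/2}f_\tau(x)\le1+C\omega(\tau')$, and (20) completes the proof.

(e) We have $E_\tau[(1-\kappa)\varphi_\sigma(x)]\le\omega(\tau)e^{-x^2/4}+f^1_\tau(x)$. By (18),

$$f_\tau^1(x)\lesssim\omega(\tau)\int_1^\infty\sigma^{-2-a}e^{-x^2/(4\sigma^2)}\,d\sigma\lesssim\omega(\tau)(1+|x|)^{-1-a}.$$

Divide by $f_\tau(x)$ and use (20). ∎

The next lemma holds for every data vector. It says that observations above a threshold of Benjamini–Hochberg type are left almost unshrunk. Put $N(u)=\#\{j:|X_j|\ge u\}$, and let $\Pi(\cdot\mid X)$ denote the posterior under the prior in question.

**Lemma 5.** *Let the prior on $\tau$ satisfy Assumption 2 or be given by (9). There are a constant $u_0$ and a bounded function $\varepsilon(u)$, tending to zero as $u\to\infty$, such that the following holds for all $n$ and all $X\in\mathbb R^n$. If $u\ge u_0$ and $N(u)\ge nu^{10}e^{-u^2/2}$, then every $i$ with $|X_i|\ge u$ satisfies*

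$$|X_i^2\bar\kappa_i-1-2a|\le\varepsilon(u)+C\,\Pi(\tau>1\mid X).$$

*Moreover, for all $X$ and every non-empty $T\subset\{1,\dots,n\}$,*

$$\sum_{i\in T}X_i^2\bar\kappa_i\lesssim|T|\log(en/|T|). \tag{21}$$

*Proof.* Define $\tau_1$ by $\omega(\tau_1)=u^7e^{-u^2/2}$, and put $\tau_0=\tau_1/Q$. For large $u_0$ we have $2\tau_1\le1$. By (19),

$$n\rho(2\tau_1)\le4N(u)/u,\qquad \omega(\tau_0)\ge Q^{-2}u^7e^{-u^2/2}.$$

Lemma 4(a) now gives

$$x^2f_\tau^0(x)\le Cu^{-2}f^1_{\tau'}(x)\qquad\text{if }|x|\ge u\text{ and }\max(\tau,\tau_0)\le\tau'\le1. \tag{22}$$

Take $\tau\le\tau_0$ and $\tau'\in[\tau_1,2\tau_1]$. By (22), $f^1_{\tau'}(x)\ge\frac23f_{\tau'}(x)$ for $|x|\ge u$. Lemma 4(d) then gives $f_\tau(x)\le\frac23f_{\tau'}(x)$ for such $x$. Using the first bound of Lemma 4(d) on the other observations,

$$\prod_{j\ne i}\frac{f_\tau(X_j)}{f_{\tau'}(X_j)}\le e^{CN(u)/u}(2/3)^{N(u)-1}.$$

The prior odds of $(0,\tau_0]$ against $[\tau_1,2\tau_1]$ are at most $Ce^{n\rho(2\tau_1)}$. This is immediate for (9). Under Assumption 2 it holds because $\tau^{1-b_0/2}\pi_2(\tau)$ increases near zero. So, for large $u_0$, the posterior $\nu$ of $\tau$ given $(X_j)_{j\ne i}$ satisfies

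$$\nu(0,\tau_0]\le C\,\nu[\tau_1,2\tau_1].$$

Apply (22) with $\tau'=\tau$ when $\tau>\tau_0$, and with $\tau'\in[\tau_1,2\tau_1]$ when $\tau\le\tau_0$. We obtain

$$X_i^2\,\Pi(\tau\le1,\ \tau\lambda_i\le1\mid X)=\frac{X_i^2\int_0^1f_\tau^0(X_i)\,d\nu(\tau)}{\int_0^\infty f_\tau(X_i)\,d\nu(\tau)}\le Cu^{-2}.$$

Lemma 4(b) applies on $\{\tau\le1,\ \tau\lambda_i>1\}$, and Lemma 4(c) applies on $\{\tau>1\}$. This proves the first assertion.

For (21), let $|X_i|$ be the $r$th largest absolute observation. Choose a constant $u_1\ge u_0$ such that $u^{10}\le e^{u^2/4}$ for $u\ge u_1$. Put $u=\max\{u_1,2\sqrt{\log(n/r)}\}$. Either $|X_i|<u$, or $N(u)\ge r\ge nu^{10}e^{-u^2/2}$ and the first assertion applies. In both cases $X_i^2\bar\kappa_i\lesssim\log(en/r)$. Summing over the ranks of the elements of $T$ gives (21). ∎

**Lemma 6.** *Let $\delta$ be $\widehat\theta$ or $\widetilde\theta$. Suppose that $R(\mu,\delta)=O(kt^2)$ and $E\,\Pi(\tau>1\mid X)\to0$. Then*

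$$\sum_{i\in S}E\big[|X_i^2\bar\kappa_i-1-2a|;H_i\big]=o(B),\qquad \sum_{i\in S}E(\delta_i-X_i1_{H_i})^2=o(B). \tag{23}$$

*Proof.* If $|S|\le kt^{-3}$, the first sum is $O(k/t)$ by (21).

Suppose that $|S|>kt^{-3}$. For $i\in S$ we have $P(H_i)\ge\Phi(-h-1)\ge1/t$. Hence $EN(t_+)\ge kt^{-4}$. On the other hand, $nt_+^{10}e^{-t_+^2/2}\le2kt^{-6}$.

Let $A=\{1\le N(t_+)<2kt^{-6}\}$. This event is empty unless $k>t^6/2$. In that case Chernoff's bound gives

$$P(A)\le e^{-kt^{-4}/8}\le e^{-t^2/16}.$$

By (21), the contribution of $A$ to the first sum is at most $C|S|t^2P(A)=o(|S|)$. On $A^c\cap H_i$, Lemma 5 applies with $u=t_+$. The remaining contribution is therefore also $o(|S|)$.

For the second sum, on $H_i$ we have

$$(\delta_i-X_i)^2=X_i^2\bar\kappa_i^2\le|X_i^2\bar\kappa_i-1-2a|+3t^{-2}X_i^2\bar\kappa_i,$$

and the first assertion applies. On $H_i^c$ use (13). ∎

### A.3 Results related to a fixed prior on $\tau$

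**Proof of Theorem 2.** Put $U_i=X_i-\widehat\theta_i=\bar\kappa_iX_i$. The $i$th summand in (8) is $\mu_iEU_i$.

**Step 1: a preliminary bound.** Since $E\widehat\theta_i=E[\widehat\theta_i\tanh(\mu_iX_i)]\ge0$, each summand is at most $\mu_i^2$. We use this when $\mu_i\le1$. For the other indices, fewer than $k$ in number, we use (21) and

$$\mu_iU_i=X_i^2\bar\kappa_i-Z_iU_i\le2X_i^2\bar\kappa_i+Z_i^2.$$

Lemma 1 then gives $R(\mu,\widehat\theta)=O(kt^2)=o(n)$.

**Step 2: the posterior of $\tau$ concentrates at zero.** Fix $\eta\in(0,1]$. By Lemma 4(c),

$$\sum_{j:\mu_j\le1}\widehat\theta_j^2\ge c\,\omega(\eta)^2\,\Pi(\tau>\eta\mid X)^2\sum_{j:\mu_j\le1}X_j^2.$$

The left side has expectation at most $2R(\mu,\widehat\theta)+2k=o(n)$. The last sum exceeds $n/2$ with probability tending to one. Hence $E\,\Pi(\tau>\eta\mid X)\to0$. It follows that the last term of (8) tends to $b_0$, and that Lemmas 3 and 6 apply.

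**Step 3: evaluation of (8).** By (13) and Lemma 2(i),

$$\sum_{i\notin S}\mu_iEU_i=\sum_{i\notin S}m_i+o(B).$$

On $H_i^c$ write $\mu_iU_i=\mu_i^2+\mu_i(Z_i-\widehat\theta_i)$. Cauchy–Schwarz, (13) and Lemma 2(ii)–(iii) give

$$\sum_{i\in S}E[\mu_iU_i;H_i^c]=\sum_{i\in S}m_i+o(B).$$

On $H_i$ write $\mu_iU_i=X_i^2\bar\kappa_i-Z_iU_i$. By (23), $\sum_{i\in S}E[U_i^2;H_i]=o(B)$, so the terms $Z_iU_i$ contribute $o(B)$. The first part of (23) and Lemma 2(iii) now give

$$\sum_{i\in S}E[\mu_iU_i;H_i]=(1+2a)\sum_{i\in S}P(H_i)+o(B)=(1+2a)D+o(B).$$

Adding the three displays proves the formula. The statements on ratios follow from Theorem 1 and $B\ge k/2$. ∎

### A.4 Results related to the tilted prior on $\tau$

**Lemma 7.** *Under (9), for $k/n$ small enough and all $i$ and $x$,*

$$E(1-\bar\kappa_i\mid X_i=x)\le W(x):=\min\Big\{1,\ \frac{C\,e^{(x^2-t^2)/2}}{t^2(1+|x|)^{1+a}}\Big\}.$$

*Here the expectation is over the other observations.*

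*Proof.* Define $\tau_*$ by $n\rho(\tau_*)=k$. Then $\tau_*\to0$. Since $\omega(\tau_*)\le k/n$, we have $\log\{e/\omega(\tau_*)\}\ge t^2/2$, and hence $\omega(\tau_*)\le2t^{-2}e^{-t^2/2}$.

Let $T=\{j:\mu_j>1\}\cup\{i\}$, so that $|T|\le k$. Fix arbitrary values of $(X_j)_{j\in T}$. We compare $\tau=z\tau_*\in[2\tau_*,1]$ with $\tau'\in[\tau_*,2\tau_*]$.

For $j\in T$ use $f_\tau\le Cz^2f_{\tau'}$, which follows from (18). For $j\notin T$ bound $f_{\tau'}(X_j)$ from below by (20). By (19), $n\omega(\tau')\le n\rho(\tau')\le4k$ and $n\rho(\tau)\ge ckz^{a/2}$. Thus, for $y\ge2$,

$$\widetilde\Pi(\tau>y\tau_*\mid X)\le e^{Ck}\int_y^\infty z^{2k}e^{-ckz^{a/2}}\prod_{j\notin T}\big\{e^{X_j^2/2}f_{z\tau_*}(X_j)\big\}\,dz.$$

Suppose first that the $X_j$ with $j\notin T$ are standard normal. Each factor in the product then has mean one. Since $k\ge1$, the right side has expectation at most $\exp(-cky^{a/2})$, with a smaller $c$, for all $y$ above a constant.

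The true law of these observations has a likelihood ratio with second moment $\exp(\sum_{j\notin T}\mu_j^2)\le e^k$. Posterior probabilities are at most one, so Cauchy–Schwarz gives

$$E\big(\widetilde\Pi(\tau>y\tau_*\mid X)\,\big|\,X_i=x\big)\le\exp(-cy^{a/2})$$

for all $y$ above a constant.

Now $\omega(\tau)\le\max(1,\tau/\tau_*)^2\omega(\tau_*)$. So the posterior mean of $\omega(\tau)$ has conditional expectation at most $C\omega(\tau_*)$ given $X_i=x$. Lemma 4(e) completes the proof. ∎

**Proof of Theorem 3.**

**Step 1: coordinates outside $S$.** We have $E(\theta_i^2\mid X)\le(1+X_i^2)(1-\bar\kappa_i)$. By Lemma 7, its expectation is at most $e_i=E[(1+X_i^2)W(X_i)]$. There are three cases.

- If $\mu_i\le1/t$, then $\phi(x-\mu_i)\le e^2\phi(x)$ on $|x|\le2t$. This range contributes at most $Ct^{-a}e^{-t^2/2}$, and its complement contributes $O(e^{-t^2})$. So $e_i=o(k/n)$.
- If $1/t<\mu_i\le t/2$, use $W(x)\le e^{-t^2/5}$ on $|x|\le3t/4$ and a normal tail bound elsewhere. This gives $e_i=O(e^{-ct^2})=o(\mu_i^2)$.
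- If $t/2<\mu_i\le t-h$, use $W(x)\le Ct^{-2}$ on $|x|\le t$, and $P(|X_i|>t)\le2\Phi(-h)$ with Cauchy–Schwarz elsewhere. Again $e_i=o(\mu_i^2)$.

Thus $\sum_{i\notin S}e_i=o(B)$. These coordinates contribute $o(B)$ to the expected posterior variance. By Minkowski's inequality and Lemma 2(i), they contribute $\sum_{i\notin S}m_i+o(B)$ to the risk.

**Step 2: coordinates in $S$.** Step 1, the inequality $(\widetilde\theta_i-\mu_i)^2\le2Z_i^2+2X_i^2\bar\kappa_i$ and (21) give $R(\mu,\widetilde\theta)=O(kt^2)$. Also $\tau\le1$, so Lemma 6 applies. Hence

$$\widetilde\theta_i-\mu_i=Z_i1_{H_i}-\mu_i1_{H_i^c}+\Delta_i,\qquad \sum_{i\in S}E\Delta_i^2=o(B).$$

By Lemma 2(ii)–(iii), the risk on $S$ is $D+\sum_{i\in S}m_i+o(B)$.

As in Lemma 1, $E\operatorname{Var}(\theta_i\mid X)=E[Z_i(\widetilde\theta_i-\mu_i)]$. The same decomposition, Lemma 2(ii)–(iii) and Cauchy–Schwarz show that the sum of these terms over $S$ is $D+o(B)$.

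This proves both formulas. Since $\widetilde\theta\in\mathcal S_n$, it also completes the proof of Theorem 1. The comparisons with $R^*$ follow. ∎

**Proof of Theorem 4.** By Theorems 1–3 there is $\eta>0$ such that both inequalities hold when $k\le\eta n$.

For all $n$ and $\mu$, (21) with $T=\{1,\dots,n\}$ gives

$$R(\mu,\widehat\theta)\le Cn,\qquad R(\mu,\widetilde\theta)\le Cn. \tag{24}$$

The expected total posterior variance under (9) equals $E\langle Z,\widetilde\theta-\mu\rangle$, so it is also at most $Cn$. When $k>\eta n$, (17) gives $n\le(2/\eta)\{R^*(\mu)+1\}$. This proves both inequalities in the remaining case. Contraction follows from Markov's inequality. ∎

### A.5 Results related to Bayes optimality

In this subsection the $\mu_i$ may have either sign.

**Proof of Theorem 5.** (i) The Bayes estimator for $G_n$ lies in $\mathcal S_n$. Hence $r^{\rm BO}$ is at least the prior mean of $R^*(\mu)$.

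Put $\eta_n=\int\min(u^2,1)\,dG_n(u)+2n^{-1/4}$. By Hoeffding's inequality, the event $k>\eta_nn$ has probability at most $e^{-2\sqrt n}$. By (24) it contributes $o(1)$ to $r(\widetilde\theta)$. On its complement, Theorem 3 applies uniformly.

(ii) Let $\ell=\sqrt{2\log(1/p)}$. Outside an event of probability $O(e^{-cnp})$, we have $k\asymp np$ and hence $|t-\ell|\le1$. The exceptional event is negligible even after multiplication by a power of $n$.

Let $\bar M$ and $\bar D$ be the prior expectations of $M$ and $D$ restricted to its complement. Theorems 1–3 and the argument in (i) give

$$r^{\rm BO}\sim\bar M+\bar D,\qquad r(\widehat\theta)\sim\bar M+(1+2a)\bar D.$$

Both $M$ and $D$ are monotone in $t$, so they can be bracketed by replacing $t$ with $\ell\pm1$. By passing to subsequences, it suffices to consider two cases.

If $\psi/\ell\to\infty$, then

$$\bar D\sim np,\qquad \bar M\sim\frac{np}{\sqrt{2\pi}\,\psi}\cdot\frac{2\ell^3}{3},$$

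so $\bar D/\bar M\to\gamma$. If $\psi=O(\ell)$, then $\bar M$ is at least of order $np\psi^2$, while $\bar D=O(np\psi^2/\ell^2)$ by Chebyshev's inequality. So $\bar D/\bar M\to0=\gamma$. ∎

**Proof of Theorem 6.** Put $s=\sqrt{2\log(n/q)}$ and $\Lambda=\sum_{i:\mu_i\ne0}\Phi(s-|\mu_i|)$. Note that $k\le q+1$.

**Step 1: upper bound.** By Lemma 7 and Markov's inequality, the expected number of false rejections is at most

$$2n\int W(x)\phi(x)\,dx\lesssim k/t^2. \tag{25}$$

If $i\in S$ is accepted on $H_i$, then $X_i^2\bar\kappa_i\ge t^2/2$. By (23), the expected number of such indices is at most $2t^{-2}\{3|S|+o(B)\}=o(q)$. The risk is therefore at most

$$\sum_{i:\mu_i\ne0}\Phi(t-|\mu_i|)+o(q).$$

If $k\ge q/s$, then $t-s\to0$ and this equals $\Lambda+o(q)$. Otherwise fewer than $q/s$ of the $|\mu_i|$ exceed one. Then $\Lambda=q-o(q)$, and the bound $\Lambda+o(q)$ again follows.

**Step 2: lower bound.** Let $\xi\in\{0,1\}^n$ be a permutation equivariant rule, with $\xi_i=1$ denoting rejection. We may assume that its risk is at most $q$.

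Put $u=\sqrt{s^2-6\log s}$, so that $(n-q)\Phi(-u)\gtrsim qs^2$. With probability tending to one, at least $qs$ null observations exceed $u$ and at least $qs$ lie below $-u$. Call this event $\Gamma'$.

Identity (14) uses only permutation equivariance, so it applies to $\xi$. Summing it over the null indices $j$ gives, for every $i$ with $\mu_i\ne0$,

$$qs\,P(\xi_i=1,\ |X_i|\le u,\ \Gamma')\le\sum_{j:\mu_j=0}E\xi_j\le q.$$

Hence $P(\xi_i=0)\ge P(|X_i|\le u)-o(1)=\Phi(s-|\mu_i|)-o(1)$, uniformly in $i$. The risk is at least $\Lambda-o(q)$.

**Step 3: the two-groups model.** The Bayes Oracle is permutation equivariant. Steps 1 and 2 hold uniformly over $1\le q\le n(p+n^{-1/4})$. Larger values of $q$ have probability at most $e^{-2\sqrt n}$, and the loss is at most $n$. When $q=0$, (25) bounds the risk by $C/\log n$. Averaging over $\mu$ gives an excess risk of $o(np+1)$. ∎
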